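# Portfolio Risk Estimation below the Cost of Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how the cost of nested simulation depends on the size of the portfolio. Risk factors are Gaussian, and effort is the number of simulated cash flows of single securities. Size enters through the effective number of independent positions $D$, which can be as large as the number of securities. Pricing the portfolio to within a fraction $\varepsilon$ of its diversified exposure takes order $D\varepsilon^{-2}$ samples. We show that estimating its risk takes far fewer. Regression, performed security by security and corrected for its own noise, estimates the expected excess loss from $\varepsilon^{-2}+\sqrt D\,\varepsilon^{-1}$ samples when the loss has a bounded density. It estimates any Lipschitz risk measure from $\sqrt D\,\varepsilon^{-2}$ samples. Both costs are optimal among adaptive methods. A polynomial-time variant returns an entire loss distribution with two-sided guarantees for all convex Lipschitz risk functions. For a broad class of Black–Scholes portfolios, the results hold with explicit basis functions and no asymptotic bias.

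## 1. Introduction

The cost of a direct risk calculation is the product of three large numbers: the scenarios at the risk horizon, the pricing paths in each scenario, and the securities in the portfolio. Most research on nested simulation concerns the second. Broadie, Du and Moallemi (2011) showed that regression needs only one pricing path per scenario. Its mean squared error (MSE) then falls at essentially the rate of non-nested simulation, down to a level set by the basis functions. Each of their paths, however, generates the cash flows of the whole portfolio, so the third factor remains.

One can simulate a randomly chosen security in place of the portfolio, as Giles and Haji-Ali (2019b) do. Such a sample has the magnitude of the gross exposure $S$, the sum of the position sizes. The cost is then free of portfolio size if errors are measured relative to $S$. But the loss of a diversified portfolio lives on a smaller scale $R$. For $P$ independent positions of equal size, $R=S/\sqrt P$. At this scale the factor $D=S^2/R^2$ returns, and it is unavoidable for any method that also prices the portfolio to the same accuracy.

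In this paper we show that risk estimation escapes this factor. The distribution of the loss can be learned long before the price of the portfolio can. Our contributions are as follows.

1. *We give a regression estimator whose leading error depends only on the diversified exposure.*

   With $k$ single-security samples, its root MSE for the expected excess loss is about $R/\sqrt k+S/k$, provided that the loss density is $O(1/R)$. The first term dominates once $k\ge D$. From then on, one cash flow of one security is worth about as much, in the worst case, as one exact revaluation of the whole portfolio in non-nested simulation.

2. *We give a polynomial-time method that estimates the entire loss distribution.*

   The method shrinks the fitted loss and restores the missing variance as independent Gaussian noise. Up to a small additive error, its output is conservative for every convex Lipschitz risk function, and by no more than the effect of a small Gaussian perturbation of the true loss.

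3. *We prove matching lower bounds.*

   Up to logarithmic factors, the worst-case numbers of samples needed for an error $\varepsilon R$ are as follows.

   | Quantity | Samples |
   |---|---|
   | Price of the portfolio | $D\,\varepsilon^{-2}$ |
   | Lipschitz risk measure | $\sqrt D\,\varepsilon^{-2}$ |
   | Expected excess loss, density $O(1/R)$ | $\varepsilon^{-2}+\sqrt D\,\varepsilon^{-1}$ |

4. *We remove the asymptotic bias in the Black–Scholes model.*

   Suppose each security is written on a bounded number of assets and is not monitored before twice the risk horizon. Then explicit bases attain these costs for all bounded payoffs, including discontinuous and path-dependent ones.

### 1.1. Literature Review

Gordy and Juneja (2010) analyze standard nested simulation and observe that inner noise diversifies across positions. Their scenarios still revalue every position. Giles and Haji-Ali (2019a) come within logarithms of the non-nested rate by adaptive multilevel sampling. Their sub-sampling method (2019b) has the best dependence on portfolio size that we know of. It needs neither Gaussian factors nor basis functions, but its variance bounds scale with $S^2$. Hong et al. (2017) smooth low-dimensional parts of a portfolio separately, and we borrow that decomposition. Sample recycling (Zhang et al., 2022) and sieve regression (Liu et al., 2023) improve the rate in $k$ for a fixed portfolio. To our knowledge, no earlier guarantee for risk estimation falls below the cost of pricing.

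For quadratic functionals, related effects are known. Explained variance can be estimated from a sample of about the square root of the dimension (Kong and Valiant, 2018). The Forrelation form in $m$ variables can be estimated from $O(\sqrt m/\varepsilon)$ coordinates (see Bravyi et al., 2021), and nearly $\sqrt m$ are necessary (Aaronson and Ambainis, 2018). Our hardest portfolio adapts the Gaussian Forrelation construction. Our upper bounds must also handle nonlinear securities, kinked risk functions and arbitrary correlations.

Several tools come from elsewhere. The sampling weights come from the little Grothendieck theorem (see Pisier, 2012). Unbiased estimation of a band-limited approximation follows Lepski et al. (1999) and Zhou and Li (2019), and we implement it with the Poisson product estimator (see Beskos et al., 2006). The shrinkage step is modeled on the Dantzig selector (Candès and Tao, 2007), with constraints sampled as in Calafiore and Campi (2005). Its analysis combines Gaussian interpolation (Nourdin et al., 2014) with the idea that a function with a small Hessian is nearly Gaussian (Chatterjee, 2009).

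## 2. Problem Formulation: Single-Security Sampling

The scenario $\omega\in\mathbb R^Q$ at the risk horizon $\tau$ has real-world distribution $N(0,I)$ and risk-neutral distribution $N(\theta,I)$. The vector $\theta$ is known and $|\theta|\le1$, so the Sharpe ratio over the horizon is at most one.

There are $P$ securities. The discounted value of security $j$ at time $\tau$ is $V_j(\omega)=V_j(\Pi_j\omega)$, where $\Pi_j$ is a known nonzero orthogonal projection. The projections are arbitrary and encode the correlations among the underlying assets. With $V=\sum_jV_j$, the current price and the loss are
$$V_0=\mathbb E[V(\omega+\theta)],\qquad L(\omega)=V_0-V(\omega).$$
We write $\mathcal LA=\mathbb E[A(\omega+\theta)]-A$ for any function $A$, so that $L=\mathcal LV$. The price $V_0$ is not assumed known. The target is $\alpha=\mathbb E[f(L)]$.

**Assumption A1.** *An inner sample is obtained by choosing a security $j$ and a scenario $x$. Using fresh randomness, it returns a cash flow $Y$ with mean $V_j(x)$ and $|Y|\le\sigma_j$. The sizes $\sigma_j>0$ are known.*

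The budget $k$ counts these samples, which are the only source of information about the $V_j$. A pricing path for the whole portfolio costs $P$ samples.

Throughout, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. The symbol $\lesssim$ hides a universal constant, and $G$ is an independent standard normal variable. A subscript $\omega$ denotes a moment over a fresh scenario with the inner samples held fixed.

### 2.1. Gross and Diversified Exposure

Define
$$S=\sum_j\sigma_j,\qquad R=\max_{|u|=1}\sum_j\sigma_j|\Pi_ju|,\qquad D=\frac{S^2}{R^2}.$$
By duality,
$$R=\max\Big\{\Big|\sum_jy_j\Big|:\ y_j=\Pi_jy_j,\ |y_j|\le\sigma_j\Big\}.\tag{1}$$
Thus $R$ is the largest standard deviation the portfolio could have if each position were linear in its own factors with standard deviation $\sigma_j$. Random signs in (1) give $R^2\ge\sum_j\sigma_j^2$, so $1\le D\le P$.

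For equal single-asset positions, $D\ge P/\lambda_{\max}$, where $\lambda_{\max}$ is the top eigenvalue of the $P\times P$ correlation matrix of the underlyings. The correlations in the 100-asset example of Broadie et al. (2011) give $D\approx36$ for equal positions. If one factor dominates every position, then $D$ is of order one.

**Lemma 1.** *There is a probability vector $p$ such that*
$$p_j\ge\frac{\sigma_j}{2S},\qquad \sum_j\frac{\sigma_j^2}{p_j}\,\Pi_j\preceq\pi R^2I.\tag{2}$$

Such a vector can be found by semidefinite programming before any simulation.

## 3. The Corrected Regression Algorithms

Each security has its own row vector $\Phi_j$ of $d_j$ basis functions and its own design distribution $\nu_j$. Let $d=\sum_jd_j$.

**Assumption A2.** *The entries of $\Phi_j$ are $C^2$ functions of $\Pi_j\omega$ and are orthonormal in $L^2(\nu_j)$. There is $\beta\ge1$ such that, everywhere and for every unit vector $r$, the quantities $|\Phi_jr|$, $|\nabla(\Phi_jr)|$ and $\|\nabla^2(\Phi_jr)\|_F$ are at most $\sqrt\beta$.*

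The constant $\beta$ describes one security's basis and does not accumulate over securities. The least squares coefficients are $r_j^*=\int V_j\Phi_j^\top d\nu_j$, and $|r_j^*|\le\sigma_j$ by Bessel's inequality. Define the fitted loss and the model error by
$$L^*=\sum_j\mathcal L\Phi_j\,r_j^*,\qquad\mu=\mathbb E|L-L^*|.$$
Then $L^*$ belongs to the compact convex set
$$\mathcal A=\Big\{\sum_j\mathcal L\Phi_j\,r_j:\ |r_j|\le\sigma_j\Big\}.$$

Both algorithms sample in the same way. Draw $J\sim p$, then $x\sim\nu_J$, then one cash flow $Y$ of security $J$ in scenario $x$. Form the random function
$$Z(\omega)=\frac{Y}{p_J}\,(\mathcal L\Phi_J)(\omega)\,\Phi_J(x)^\top.$$
It satisfies $\mathbb E[Z(\omega)]=L^*(\omega)$ for each fixed $\omega$. The average of $k$ copies is a regression estimate of the loss. Its noise can have variance of order $S^2/k$, which exceeds the variance of the loss itself when $k\ll D$. We correct for this noise in two ways.

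### 3.1. The Product Estimator

Fix a real, even Schwartz function $\chi$ with integral one and Fourier transform supported in $[-\frac12,\frac12]$. For a bandwidth $h$, let $f_h$ be the convolution of $f$ with $h^{-1}\chi(\cdot/h)$. Put $n=k/2$, draw $N\sim\text{Poisson}(n)$, and generate copies $Z_1,\dots,Z_N$. With $e_m$ the elementary symmetric polynomial of degree $m$, set
$$\hat\alpha=\sum_{m=0}^N\frac{f_h^{(m)}(0)}{n^m}\,\mathbb E_\omega\big[e_m(Z_1(\omega),\dots,Z_N(\omega))\big].\tag{3}$$
If $N>k$, we draw no samples and return $f(0)$.

No sample is multiplied by itself in (3), so the noise creates no bias. The outer expectation uses no inner samples, and like Broadie et al. (2011) we regard it as exact. Here that convention matters: the integrand oscillates, and we know of no general polynomial-time way to evaluate it. The next method avoids this difficulty.

### 3.2. The Variance-Matching Estimator

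Let $s\le2\beta R$ be a known uniform bound on $|\nabla L^*|$ and $\|\nabla^2L^*\|_F$, the delta and gamma of the fitted portfolio. The choice $s=2\beta R$ is always valid (Lemma 2). With $c_0$ a large universal constant and $\Lambda=\lceil\log(kdQ)\rceil$, define
$$\lambda_1=c_0\Lambda\beta\Big(\frac R{\sqrt k}+\frac Sk\Big),\qquad\lambda_2=c_0\Lambda\beta R\Big(\frac s{\sqrt k}+\frac{\beta S}k\Big),\qquad\eta=32\sqrt\Lambda\,\lambda_2.$$
A *scenario pair* is $(\omega,\omega^\dagger)$ with $\omega^\dagger=U\omega+\sqrt{1-U^2}\,\omega'$. Here $\omega,\omega'\sim N(0,I)$ and $U\sim\text{Uniform}[0,1]$ are independent. The pair is exchangeable.

1. Generate two groups of $\lfloor k/2\rfloor$ copies of $Z$, with averages $\bar Z_1$ and $\bar Z_2$.

2. Cut each group into $8\Lambda$ equal batches, discarding any remainder. Pair the batches across groups, and let $\hat v$ be a median of the values $\operatorname{Cov}_\omega$ of the paired batch averages.

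3. Draw $dk^3$ scenario pairs. Let $\tilde L$ minimize $\operatorname{Var}_\omega(A)$ over $A\in\mathcal A$, subject to the following constraints at every pair:
$$|\nabla A(\omega)|\le s,\qquad\|\nabla^2(A-\bar Z_1)(\omega)\|\le\lambda_1,\qquad|\nabla^2\bar Z_1(\omega)\,\nabla(A-\bar Z_2)(\omega^\dagger)|\le\lambda_2.\tag{4}$$
If the constraints are infeasible, put $\tilde L=0$.

4. Return the distribution, over $(\omega,G)$, of
$$\hat L=\mathbb E_\omega[\bar Z_1]+\tilde L(\omega)-\mathbb E_\omega[\tilde L]+\sqrt{\big(\hat v+3\eta-\operatorname{Var}_\omega\tilde L\big)^+}\;G.$$

Step 3 keeps only the part of the loss that the data require. Step 4 replaces the rest with a Gaussian variable. The required means and covariances are known in advance, since they involve only basis functions of at most two securities at a time. Step 3 is a semidefinite program of size polynomial in $k$, $d$ and $Q$. Any risk measure of $\hat L$ can then be computed by non-nested simulation.

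## 4. Analysis

We first bound the MSE of the product estimator. We then analyze the variance-matching estimator, and finally show that the rates cannot be improved. Proofs are in Appendix A.

### 4.1. Mean Squared Error

We distinguish two kinds of risk function.

**Assumption F1.** *Either $|f'|\le1$ and $|f''|\le\kappa$, or $f(x)=(x-c)^+$ and*
$$\mathbb P(|L-c|\le t)\le2\kappa t\quad\text{for all }t>0.\tag{5}$$

**Assumption F2.** *The function $f$ is 1-Lipschitz.*

Condition (5) holds if $L$ has a density bounded by $\kappa$. Assumption F2 places no condition on the loss distribution.

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold and $k\ge2$. Take $h^2=8\gamma\beta^2RS/k$.*

*(i) Under Assumption F1, with $\gamma=\sqrt{\log(ekD)}$,*
$$\mathbb E[(\hat\alpha-\alpha)^2]^{1/2}\lesssim\frac{\beta R}{\sqrt k}+\frac{\gamma\kappa\beta^2RS}{k}+\mu.$$

*(ii) Under Assumption F2, with $\gamma=1$,*
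$$\mathbb E[(\hat\alpha-\alpha)^2]^{1/2}\lesssim\beta\sqrt{\frac{RS}k}+\mu.$$

These bounds hold at every budget, and $P$, $Q$ and $d$ do not appear in them. For $P$ independent equal positions and a fixed relative accuracy, about $\sqrt P$ samples suffice. Most securities are then never simulated.

### 4.2. The Entire Loss Distribution

In the next two statements, expectations involving $\hat L$ are taken under the returned distribution.

**Theorem 2.** *Suppose that Assumptions A1 and A2 hold and that $\lambda_1\le\beta R$. Let $\delta_0=\mu+2\lambda_1$. With probability at least $1-4/k$, simultaneously for all convex 1-Lipschitz $f$,*
$$\mathbb E[f(L)]-\delta_0\ \le\ \mathbb E[f(\hat L)]\ \le\ \mathbb E\big[f(L+\sqrt{6\eta}\,G)\big]+\delta_0.$$

The condition $\lambda_1\le\beta R$ asks only for a budget of order $\Lambda^2+\Lambda\sqrt D$. Recall that expected shortfall is $\mathrm{ES}_a(L)=\min_c\{c+\mathbb E(L-c)^+/(1-a)\}$, with the minimum attained at the value at risk (Rockafellar and Uryasev, 2002).

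**Corollary 1.** *On the event in Theorem 2, for every $(c,\kappa)$ satisfying (5),*
$$\big|\mathbb E(\hat L-c)^+-\mathbb E(L-c)^+\big|\le\delta_0+3\kappa\eta.$$
*If (5) holds at the value at risk of level $a$, then*
$$|\mathrm{ES}_a(\hat L)-\mathrm{ES}_a(L)|\le\frac{\delta_0+3\kappa\eta}{1-a}.$$

When $\kappa\lesssim1/R$ and $\beta$ is bounded, the error is $\mu+R/\sqrt k+S/k$ up to logarithms. The rate of Theorem 1(i) is therefore attained in polynomial time, at all such thresholds at once.

### 4.3. Lower Bounds

An algorithm may now choose every security and scenario adaptively and at random, using at most $k$ inner samples. It knows the *structure* $(\Pi_j,\sigma_j)_{j\le P}$. Its worst-case root MSE is taken over portfolios with that structure that satisfy Assumption A1.

**Theorem 3.** *Let $\theta=0$ and $k\ge1$.*

*(i) For every structure, every algorithm has worst-case root MSE $\gtrsim S/\sqrt k$ for the price $V_0$.*

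*(ii) For every structure, every algorithm has worst-case root MSE $\gtrsim R/\sqrt k$ for $\mathbb E[L^+]$.*

*(iii) For every sufficiently large power of two $m$, there is a structure with $D\asymp m$ on which every algorithm has worst-case root MSE for $\mathbb E[L^+]$ at least a universal constant times*
$$\min\{R,\ h_*,\ \kappa h_*^2\},\qquad h_*^2=\frac{RS}{k\sqrt{\log D}}.$$

*In (ii) and (iii), $\kappa\in[3/R,\infty]$ is arbitrary. The worst case may be restricted to portfolios whose loss has density at most $\kappa$ and which satisfy Assumption A2 with known bases, a universal $\beta$, and $\mu=0$.*

The leading term of Theorem 1(i) is thus optimal for every correlation structure and every set of position sizes. The remaining terms are optimal, up to logarithms, among bounds expressed through $R$ and $S$.

## 5. Black–Scholes Portfolios

Let asset prices be geometric Brownian motions with constant coefficients, driven by a $Q$-dimensional Brownian motion $B$. Put $\omega=B_\tau/\sqrt\tau$. The number of assets and their correlations are arbitrary.

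**Assumption A3.** *The discounted cash flow of security $j$ is bounded by $\sigma_j$ and is a measurable function of the paths of at most $q$ assets over $[2\tau,T]$.*

Below, $C_q$ denotes constants that depend only on $q$.

**Theorem 4.** *Under Assumption A3, for every $k\ge2$ there are bases and designs, independent of the payoff functions, that satisfy Assumption A2 with*
$$d_j\le\beta\le C_q\log^{q+8}(kD),\qquad\mu\le R/k.$$

Combining Theorems 1, 3 and 4 gives the cost of the problem. We read $\kappa=\infty$ under Assumption F2.

**Corollary 2.** *Under Assumption A3 and either F1 or F2, a root MSE of $\varepsilon R$, for $0<\varepsilon\le\frac12$, is attained with*
$$C_q\log^{C_q}(2D/\varepsilon)\,\Big(\frac1{\varepsilon^2}+\frac{\sqrt D}{\varepsilon}\min\Big\{\kappa R,\frac1\varepsilon\Big\}\Big)$$
*inner samples. For $\kappa\ge3/R$ and $\varepsilon$ below a universal constant, this is optimal in the worst case up to the logarithmic factors, already for $q=1$ and the expected excess loss.*

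Barriers monitored immediately after $\tau$ fall outside Assumption A3. Theorems 1 and 2 still cover them, with their model error $\mu$. Unbounded cash flows must be truncated, and the truncation error adds to $\mu$.

## 6. Conclusion

Regression can remove the number of securities from the leading cost of risk measurement, as it removes the number of pricing paths. What remains is a term in $\sqrt D$, which is necessary in the worst case. The saving over pricing is a factor of up to $D$.

Several questions remain. We have no polynomial-time method that attains the general Lipschitz rate, and we do not determine the optimal rate for loss probabilities. The term in $\sqrt D$ may be smaller for special structures. Our constants and logarithms are not optimized, and the algorithms have not been tested numerically.

## A. Proofs

We use three standard facts about $C^1$ functions $F,H$ with bounded gradients.

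- **(G1)** $\operatorname{Cov}(F,H)=\mathbb E\langle\nabla F(\omega),\nabla H(\omega^\dagger)\rangle$ (see Nourdin et al., 2014). In particular, $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
- **(G2)** If $F$ is $b$-Lipschitz, then $\mathbb P(|F-\mathbb EF|>bx)\le2e^{-x^2/2}$.
- **(G3)** For convex $\Psi$ and an independent $\omega''\sim N(0,I)$, $\mathbb E\Psi(F-\mathbb EF)\le\mathbb E\Psi\big(\frac\pi2\langle\nabla F(\omega),\omega''\rangle\big)$ (Pisier, 1986).

### A.1. Preliminaries

**Proof of Lemma 1.** Let $X$ range over positive semidefinite matrices of trace one, and $p$ over positive probability vectors. By the minimax theorem and Cauchy–Schwarz,
$$\inf_p\Big\|\sum_j\frac{\sigma_j^2}{p_j}\Pi_j\Big\|=\max_X\inf_p\sum_j\frac{\sigma_j^2\operatorname{tr}(X\Pi_j)}{p_j}=\max_X\Big(\sum_j\sigma_j\sqrt{\operatorname{tr}(X\Pi_j)}\Big)^2.$$
The first infimum is attained, because the norm diverges at the boundary of the simplex.

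Every centered Gaussian vector $y$ satisfies $\mathbb E|y|\ge\sqrt{2/\pi}\,(\mathbb E|y|^2)^{1/2}$, as one sees by diagonalizing and using concavity of the square root. Take $g\sim N(0,X)$ and apply this to each $\Pi_jg$. The last square is at most
$$\frac\pi2\Big(\mathbb E\sum_j\sigma_j|\Pi_jg|\Big)^2\le\frac\pi2R^2.$$
Averaging the minimizer with $(\sigma_j/S)_j$ gives (2). ∎

From here through Section A.3, we choose the currency unit so that $\beta R=1$. Then $\beta S=\sqrt D$.

**Lemma 2.** *Under Assumptions A1 and A2:*

*(a) Every $A\in\mathcal A$ satisfies $|\nabla A|\le1$ and $\|\nabla^2A\|_F\le2$.*

*(b) We have $|Z|\le4\sqrt D$ and $|\nabla Z|,\|\nabla^2Z\|_F\le2\sqrt D$. At each fixed scenario, $\mathbb E[\nabla Z\nabla Z^\top]\preceq\pi I$ and $\mathbb E[(\nabla^2Z)^2]\preceq\pi I$.*

*(c) For any fixed $C^1$ function $g$ with bounded gradient, $\mathbb E[\operatorname{Cov}_\omega(g,Z)^2]\le\pi\operatorname{Var}g$. Also $\mathbb E[(\mathbb E_\omega Z)^2]\le\pi$.*

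**Proof.** (a) The gradient of the $j$th summand lies in the range of $\Pi_j$ and has norm at most $\beta\sigma_j$, so (1) applies. Its Hessian $H_j$ satisfies $H_j=\Pi_jH_j$ and $\|H_j\|_F\le\beta\sigma_j$. For $\|X\|_F=1$, Cauchy–Schwarz and (2) give
$$\sum_j\langle X,H_j\rangle\le\beta\sum_j\sigma_j\|\Pi_jX\|_F\le\beta\Big(\sum_j\frac{\sigma_j^2}{p_j}\|\Pi_jX\|_F^2\Big)^{1/2}\le\sqrt\pi.$$

(b) The quantities $|Z|/2$, $|\nabla Z|$ and $\|\nabla^2Z\|_F$ are at most $\beta\sigma_J/p_J\le2\sqrt D$. Both $\nabla Z\nabla Z^\top$ and $(\nabla^2Z)^2$ are $\preceq(\beta\sigma_J/p_J)^2\Pi_J$. Now average over $J$ and use (2).

(c) By (G1), $\operatorname{Cov}_\omega(g,Z)=\mathbb E_\omega\langle w,\nabla Z\rangle$, where $w=\mathbb E[\nabla g(\omega^\dagger)\mid\omega]$. If $g=\sum_mg_m$ is the Hermite expansion by degree, then $w=\sum_{m\ge1}\nabla g_m/m$. Hence $\mathbb E|w|^2=\sum_{m\ge1}\mathbb E[g_m^2]/m\le\operatorname{Var}g$. Jensen's inequality and (b) give the first claim.

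Since $\mathbb E_\omega Z(\omega+\theta)=0$, we have $\mathbb E_\omega Z=-\int_0^1\mathbb E_\omega\langle\theta,\nabla Z(\omega+u\theta)\rangle\,du$. The second claim follows in the same way. ∎

Write $f_{[b]}(x)=\mathbb Ef(x+\sqrt b\,G)$. If $f$ is convex and 1-Lipschitz, then $0\le f_{[b]}''\le b^{-1/2}$.

**Lemma 3.** *Let $A_0$ and $\Delta$ be centered $C^2$ functions with bounded first and second derivatives. Put*
$$A_t=A_0+t\Delta,\qquad v(t)=\operatorname{Var}A_t,\qquad X_t=\mathbb E\big[\langle\nabla A_t(\omega),\nabla\Delta(\omega^\dagger)\rangle\mid\omega\big].$$
*Let $e(t)$ be affine, and suppose that $b(t)=v(1)-v(t)+e(t)>0$ on $(0,1)$. Then, for Lipschitz $f$ and $0<t<1$,*
$$\frac d{dt}\mathbb Ef_{[b(t)]}(A_t)=\mathbb E\Big[f_{[b(t)]}''(A_t)\Big(X_t-\mathbb EX_t+\frac{e'}2\Big)\Big].\tag{A.1}$$
*Moreover, $\nabla X_t=\mathbb E[W_t\mid\omega]$, where*
$$W_t=\nabla^2A_t(\omega)\nabla\Delta(\omega^\dagger)+U\,\nabla^2\Delta(\omega^\dagger)\nabla A_t(\omega).$$

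**Proof.** By the heat equation, the derivative equals $\mathbb E[f'_{[b]}(A_t)\Delta]+\frac12b'\,\mathbb Ef''_{[b]}(A_t)$. By (G1), the first term is $\mathbb E[f''_{[b]}(A_t)X_t]$, and $v'(t)=2\operatorname{Cov}(A_t,\Delta)=2\mathbb EX_t$. This proves (A.1). The formula for $\nabla X_t$ follows by differentiating under the expectation. ∎

### A.2. Mean Squared Error

**Proof of Theorem 1.** By Lemma 2(a) and $|\theta|\le1$, we have $|\mathbb EL^*|\le1$ and $\operatorname{Var}L^*\le1$. Hence $|f(0)-\alpha|\le2+\mu$. Chebyshev's inequality gives $\mathbb P(N>k)\le2/k$, so this event adds $O((1+\mu^2)/k)$ to the MSE. It suffices to analyze (3) without the cap on $N$.

*Smoothing.* The second derivative of $t^m\hat\chi(t)$ is bounded uniformly in $m$ and is supported in $[-\frac12,\frac12]$. Therefore $|\chi^{(m)}(x)|\lesssim(1+x^2)^{-1}$ uniformly in $m\ge0$. For 1-Lipschitz $f$, it follows that
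$$|f_h-f|\lesssim h,\qquad|f_h^{(l)}|\lesssim h^{1-l}\quad(l\ge1).\tag{A.2}$$
In particular, $f_h$ equals its Taylor series everywhere.

*Mean and variance.* For fixed $\omega,\omega'$, let $K(\omega,\omega')=\mathbb E[Z(\omega)Z(\omega')]$. The Poisson generating function gives
$$\mathbb E\prod_{i=1}^N\Big(1+\frac{aZ_i(\omega)}n\Big)\Big(1+\frac{bZ_i(\omega')}n\Big)=\exp\Big(aL^*(\omega)+bL^*(\omega')+\frac{abK(\omega,\omega')}n\Big).$$
Setting $b=0$ and comparing coefficients shows that $\mathbb E\hat\alpha=\mathbb Ef_h(L^*)$. Next, multiply the coefficient of $a^mb^{m'}$ by $f_h^{(m)}(0)f_h^{(m')}(0)$, sum, and integrate over independent scenarios $\omega,\omega'$. This yields
$$\operatorname{Var}\hat\alpha=\sum_{l\ge1}\frac1{l!\,n^l}\,\mathbb E\Big[f_h^{(l)}(L^*(\omega))\,f_h^{(l)}(L^*(\omega'))\,K(\omega,\omega')^l\Big].\tag{A.3}$$
All series converge absolutely, by (A.2) and the boundedness of $Z$.

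*The kernel.* We have
$$\nabla_\omega K=\sum_j\mathbb E\big[\mathbb 1_{\{J=j\}}\nabla Z(\omega)Z(\omega')\big].$$
The $j$th term lies in the range of $\Pi_j$ and has norm at most $4\sqrt D\,\beta\sigma_j$. By (1), $K$ is $4\sqrt D$-Lipschitz in $\omega$. Since $\mathbb E_\omega K(\omega+\theta,\omega')=0$, we also have $|\mathbb E_\omega K|\le4\sqrt D$. Put
$$\Xi=\frac{|K|}{nh^2}=\frac{|K|}{4\gamma\sqrt D}.$$
Then (G2) gives $\mathbb P(\gamma\Xi>1+x)\le2e^{-x^2/2}$. Since $\gamma\ge1$,
$$\mathbb Ee^{2\Xi}\lesssim1,\qquad\mathbb P(\Xi>5)\le2e^{-8\gamma^2}.\tag{A.4}$$

*Part (ii).* By (A.2)–(A.4), $\operatorname{Var}\hat\alpha\lesssim h^2\mathbb Ee^\Xi\lesssim h^2$. The bias is $O(h+\mu)$, and $k^{-1/2}\le h$.

*Part (i).* We claim that there is a function $0\le w\le1$ with
$$|f_h-f|\lesssim hw,\qquad|f_h^{(l)}|\lesssim h^{1-l}w\quad(l\ge2),\qquad\mathbb Ew(L^*)\lesssim\kappa h+\mu/h.$$
If $|f''|\le\kappa$, take $w=\min\{1,\kappa h\}$ and use the evenness of $\chi$.

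If $f(x)=(x-c)^+$, put $y=(x-c)/h$ and take $w(x)=(1+y^2)^{-1}$. The first two bounds follow from
$$f_h(x)-f(x)=h\int_{|y|}^\infty(u-|y|)\chi(u)\,du,\qquad f_h^{(l)}(x)=h^{1-l}\chi^{(l-2)}(y).$$
Integration by parts in (5) gives $\mathbb Ew(L)\le\pi\kappa h$, and $w$ is $h^{-1}$-Lipschitz. This proves the claim.

The bias is therefore $O(\kappa h^2+\mu)$. The term $l=1$ in (A.3) equals $n^{-1}\mathbb E[(\mathbb E_\omega[gZ])^2]$, where $g=f_h'(L^*)$ is bounded by a universal constant. By Lemma 2(c), this term is $O(1/k)$.

For the other terms, split at $\Xi=5$ and use independence, Cauchy–Schwarz and (A.4). Their sum is at most a constant times
$$h^2\,\mathbb E\big[w(L^*(\omega))w(L^*(\omega'))e^\Xi\big]\lesssim h^2\big(\mathbb Ew(L^*)\big)^2+h^2e^{-4\gamma^2}\lesssim(\kappa h^2+\mu)^2+\frac1k.\qquad∎$$

### A.3. The Entire Loss Distribution

**Proof of Theorem 2.** In our units, $s\le2$ and $\lambda_1\le1$. It follows that $k\ge c_0^2\Lambda^2$, $s\lambda_1\le2\lambda_2$ and $1/k\le\lambda_2\le2$.

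We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X$ be a random matrix whose two dimensions sum to at most $2Q^2$. Suppose that $\|X\|\le b$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$. Then, except with probability $(dk)^{-5}$, an average of $\lfloor k/2\rfloor$ independent copies differs from $\mathbb EX$ in operator norm by
$$O\big(\sqrt{v\Lambda/k}+b\Lambda/k\big).$$

*Step 1: $L^*$ is feasible.* Fix a scenario pair and let $H=\nabla^2\bar Z_1(\omega)$. We apply the inequality three times, using Lemma 2(b).

- For the matrix $\nabla^2Z(\omega)$, take $v=\pi$ and $b=2\sqrt D$. This gives $\|H-\nabla^2L^*(\omega)\|\le\lambda_1$, and hence $\|H\|\le3$.
- For the same matrix regarded as a vector, take $v=4D$. This gives $\|H\|_F\le s+O(\sqrt{D\Lambda/k})$.
- Conditionally on $H$, consider the vector $H\nabla Z(\omega^\dagger)$ in the second group, with $v=\pi\|H\|_F^2$ and $b=6\sqrt D$. This gives $|H\nabla(L^*-\bar Z_2)(\omega^\dagger)|\lesssim s\sqrt{\Lambda/k}+\Lambda\sqrt D/k$.

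For large $c_0$, therefore, $L^*$ violates (4) at a fixed pair with probability at most $3(dk)^{-5}$. It satisfies all the sampled constraints except with probability $3k^{-2}$.

*Step 2: the constraints hold at fresh pairs.* Condition on the inner samples. Consider the modified program that imposes (4) only at those pairs where $L^*$ satisfies it. This program is always feasible. Its solution $\tilde L'$ is unique, because the span of $\mathcal A$ contains no nonzero constant and so the variance is strictly convex on it. On the event of Step 1, $\tilde L'=\tilde L$.

We use the argument of Calafiore and Campi (2005). Add one more independent pair. Apply Helly's theorem, in dimension at most $d$, to the constraint sets together with the set of $A\in\mathcal A$ whose variance is below the optimum. It shows that some $d$ pairs already determine the solution. Hence at most $d$ pairs change the solution when removed. By exchangeability, $\tilde L'$ violates the modified constraint at the new pair with probability at most $d/(dk^3+1)$.

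Consequently, the probability that $L^*$ or $\tilde L'$ violates (4) at a fresh pair is at most $2k^{-3}$. By Markov's inequality, except with probability $2/k$, the conditional probability of this event given the algorithm's draws is at most $k^{-2}$.

*Step 3: the first two moments.* Bernstein's inequality and Lemma 2(b,c) give $|\mathbb E_\omega(\bar Z_1-L^*)|\le\lambda_1$, except with probability $(dk)^{-5}$.

Let $\bar Z,\bar Z'$ be paired batch averages, each of size $b\asymp k/\Lambda$. Then
$$\operatorname{Cov}_\omega(\bar Z,\bar Z')-\operatorname{Var}L^*=\operatorname{Cov}_\omega(\bar Z-L^*,L^*)+\operatorname{Cov}_\omega(\bar Z,\bar Z'-L^*).$$
The two terms are uncorrelated. By Lemma 2(c) and (G1), the mean square of their sum is at most
$$\frac\pi b\big(\operatorname{Var}L^*+\mathbb E\operatorname{Var}_\omega\bar Z\big)\le\frac\pi b\Big(2s^2+\frac{4D}b\Big)\le\frac{\eta^2}4.$$
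Each batch estimate is thus within $\eta$ of $\operatorname{Var}L^*$ with probability at least $3/4$. By Hoeffding's inequality, $|\hat v-\operatorname{Var}L^*|\le\eta$ except with probability $e^{-\Lambda}\le1/k$.

The exceptional events of Steps 1–3 have total probability at most $4/k$. Fix an outcome outside them.

*Step 4: concentration of $X_t$.* Apply Lemma 3 with $A_0$ and $A_1$ the centered versions of $\tilde L$ and $L^*$. With probability at least $1-2k^{-2}$, both functions satisfy (4) at a fresh pair and at its reversal. By convexity, so does $A_t$. In that case,
$$\begin{aligned}|W_t|&\le\|\nabla^2(A_t-\bar Z_1)(\omega)\|\,|\nabla\Delta(\omega^\dagger)|+|\nabla^2\bar Z_1(\omega)\nabla\Delta(\omega^\dagger)|+\|\nabla^2\Delta(\omega^\dagger)\|\,|\nabla A_t(\omega)|\\&\le2s\lambda_1+2\lambda_2+2s\lambda_1\le10\lambda_2.\end{aligned}$$
In every case $|W_t|\le8$, by Lemma 2(a). Use (G3) with $\Psi(x)=(|x|-\eta)^+$, followed by conditional Jensen. We obtain
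$$\rho:=\sup_t\mathbb E\big(|X_t-\mathbb EX_t|-\eta\big)^+\le\mathbb E\big(16\lambda_2|G|-\eta\big)^++8\pi k^{-2}\le16\lambda_2e^{-2\Lambda}+8\pi k^{-2}\lesssim k^{-2}.$$

*Step 5: comparison.* Since $\tilde L$ has minimal variance and $L^*$ is feasible, $v(0)\le v(1)$. By convexity, $v(t)\le v(1)$ on $[0,1]$, so $b(t)\ge e(t)$ in Lemma 3. Put
$$e_0=\hat v-v(1)+3\eta\in[2\eta,4\eta].$$
If $e(0)=e_0$, then $A_0+\sqrt{b(0)}\,G$ is the centered version $\hat L^\circ$ of $\hat L$. Let $f$ be convex and 1-Lipschitz.

First take $e(t)=e_0(1-t)$. Then $e'/2\le-\eta$, so (A.1) is at most $\rho/\sqrt{2\eta(1-t)}$. Next take $e(t)=e_0+(6\eta-e_0)t$. Then $e'/2\ge\eta$, so (A.1) is at least $-\rho/\sqrt{2\eta}$. Integrating both bounds gives
$$\mathbb Ef(A_1)-\frac{2\rho}{\sqrt\eta}\le\mathbb Ef(\hat L^\circ)\le\mathbb Ef(A_1+\sqrt{6\eta}\,G)+\frac{2\rho}{\sqrt\eta}.$$
Here $2\rho/\sqrt\eta\lesssim k^{-3/2}$, which is at most $\lambda_1$ for large $c_0$. Apply these inequalities to $f(\cdot+\mathbb EL^*)$. Replacing $\mathbb EL^*$ by $\mathbb E_\omega\bar Z_1$ in the middle term costs at most $\lambda_1$. Replacing $L^*$ by $L$ in the outer terms costs at most $\mu$. ∎

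**Proof of Corollary 1.** For $\sigma>0$, condition (5) gives
$$\mathbb E(L+\sigma G-c)^+-\mathbb E(L-c)^+=\int_0^\infty\mathbb P(\sigma G>t)\,\mathbb P(|L-c|\le t)\,dt\le\frac{\kappa\sigma^2}2.$$
Taking $\sigma^2=6\eta$ proves the first claim. For expected shortfall, use the lower bound of Theorem 2 at every $c$, and the upper bound at the value at risk of $L$. ∎

### A.4. Lower Bounds

**Proof of Theorem 3.** A *coin with mean $b$* is a $\pm1$ variable with that mean. For $k$ coins, the laws with means $\frac12$ and $\frac12+\frac1{4\sqrt k}$ have Kullback–Leibler divergence at most $1/12$. By Le Cam's two-point bound, any estimator based on these coins has worst-case root MSE at least a constant times the gap between the two target values.

*Part (i).* Let $Y$ be $\sigma_j$ times a coin with mean $b$. Any algorithm can be simulated from $k$ coins, and $V_0=bS$.

For the other parts, define $\psi(x)=\mathbb E\operatorname{sign}(x+2G)$. This function is odd, and $\psi'(x)=(2\pi)^{-1/2}e^{-x^2/8}$. Given unit vectors $u_j$ in the range of $\Pi_j$, let the cash flow in scenario $x$ be $\sigma_j\operatorname{sign}(u_j\cdot x+2G)$ times an independent coin with mean $b_j$. Then
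$$V_j(\omega)=\sigma_jb_j\psi(u_j\cdot\omega),\qquad V_0=0.$$
The single normalized basis function $\psi(u_j\cdot\omega)$, with the Gaussian design, gives a universal $\beta$ and $\mu=0$.

*Part (ii).* Let $u$ attain the maximum defining $R$. Choose $u_j$ with $u_j\cdot u=|\Pi_ju|$, and set every $b_j=b$. Then $L=-bF$, where $F=\sum_j\sigma_j\psi(u_j\cdot\omega)$.

Write $\omega=zu+\omega_\perp$ and $\pi_j=\sigma_j|\Pi_ju|/R$. The $\pi_j$ sum to one, so Jensen's inequality gives
$$\frac{\partial F}{\partial z}=R\sum_j\pi_j\psi'(u_j\cdot\omega)\ge\frac R{\sqrt{2\pi}}\exp\Big(-\frac{z^2}4-\frac14\sum_j\pi_j(u_j\cdot\omega_\perp)^2\Big).$$
Given $\omega_\perp$, the density of $F$ is therefore at most $R^{-1}\exp\big(\frac14\sum_j\pi_j(u_j\cdot\omega_\perp)^2\big)$. By Jensen's inequality again, the unconditional density is at most $R^{-1}\mathbb Ee^{G^2/4}=\sqrt2/R$.

It follows that $L$ has density at most $3/R$ when $b\ge\frac12$, and that $\mathbb E|F|\gtrsim R$. Since $\mathbb EL^+=\frac b2\mathbb E|F|$, the two-point bound applies.

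*Part (iii): the portfolios.* Let $H$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$. Let $u_1,\dots,u_{2m}$ be the columns of $I$ and of $H$, with $\sigma_j=m^{-1/2}$ and $\Pi_j=u_ju_j^\top$. Their Gram matrix is $I+\mathcal E$, where
$$\mathcal E=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad\|\mathcal E\|=1.$$
Add a security $0$ with $\sigma_0=1$ on one further independent factor. Then $S=2\sqrt m+1$ and $1\le R\le3$, so $D\asymp m$ and $\kappa\ge1$. For a small universal $c_1$, set
$$\delta^2=\min\Big\{1,\frac{c_1}k\sqrt{\frac m{\log m}}\Big\},\qquad b_0=a:=\max\{\delta,1/\kappa\}\le1.$$
The density of $\psi(G)$ at $\psi(z)$ is $e^{-3z^2/8}\le1$. Security $0$ therefore ensures that $L$ has density at most $1/a\le\kappa$.

We use two priors $\mathbb P_t$, for $t\in\{0,\frac12\}$. Draw $\xi\sim N(0,I+t\mathcal E)$ and let $b_j=\mathbb E[\operatorname{sign}(\delta\xi_j+G)\mid\xi]$. Note that $|b_j|\le\delta|\xi_j|$.

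*The priors give different risks.* Let $F=m^{-1/2}\sum_{j\ge1}b_j\psi(u_j\cdot\omega)$ and $v=\operatorname{Var}_\omega F$. By symmetry, $\alpha=\mathbb E_\omega g(F)$, where $g(y)=\mathbb E(y+a\psi(G))^+$. We have $0\le g''\le1/a$ everywhere, and $g''\gtrsim1/a$ on $[-a/2,a/2]$. Hence the function $\mathcal G(v)=\mathbb Eg(\sqrt v\,G)$ satisfies $0\le\mathcal G'\le1/a$ everywhere, and $\mathcal G'\gtrsim1/a$ on $[0,4a^2]$.

Since $\sum_{j\ge1}u_ju_j^\top\preceq2I$, we have $|\nabla F|\lesssim\max_j|b_j|$ and $\|\nabla^2F\|\lesssim m^{-1/2}\max_j|b_j|$, with the maxima over $j\ge1$. Apply Lemma 3 with $A_0=0$, $\Delta=F$ and $e=0$, and bound $\operatorname{Var}X_t$ by (G1). This gives
$$|\alpha-\mathcal G(v)|\lesssim\frac{\delta^2\max_j\xi_j^2}{a\sqrt m}.$$

The signs of two centered Gaussian variables with correlation $\varrho$ have covariance $\frac2\pi\arcsin\varrho$. With $b=(b_1,\dots,b_{2m})$, it follows that
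$$v=\frac1m\,b^\top(\gamma_0I+\gamma_1\mathcal E)\,b,\qquad\gamma_0=\frac2\pi\arcsin\frac15,\quad\gamma_1=\frac{2\sqrt m}\pi\arcsin\frac1{5\sqrt m},$$
and that
$$\mathbb E_t[b_ib_j]=\frac2\pi\arcsin\frac{t\delta^2\mathcal E_{ij}}{1+\delta^2}\qquad(i\ne j).$$
The moments $\mathbb E_tb_j^2$ do not depend on $t$, and $\mathcal E$ has $2m^2$ nonzero entries. Therefore $\mathbb E_{1/2}v-\mathbb E_0v\gtrsim\delta^2$, while $\mathbb E_tv\le4\delta^2\le4a^2$. Also $|\nabla_\xi v|\lesssim\delta|b|/m$, so the Poincaré inequality gives $\operatorname{Var}_tv\lesssim\delta^4/m$.

The centers $\alpha_t=\mathcal G(\mathbb E_tv)$ thus satisfy
$$\alpha_{1/2}-\alpha_0\gtrsim\frac{\delta^2}a,\qquad\mathbb E_t|\alpha-\alpha_t|\lesssim\frac{\delta^2}a\cdot\frac{\log m}{\sqrt m}.\tag{A.5}$$

*The priors are hard to distinguish.* Let a query to security $j\ge1$ reveal $\delta\xi_j+G$. This only helps the algorithm, because it can simulate the cash flow from that value. Queries to security $0$ carry no information.

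Suppose security $j$ receives $n_j$ queries with average response $\delta y_j$, and put $y_j=0$ if $n_j=0$. Define
$$\Gamma=\operatorname{diag}\Big(\frac{n_j\delta^2}{1+n_j\delta^2}\Big),\qquad z=\Gamma^{1/2}y,\qquad M=\Gamma^{1/2}\mathcal E\,\Gamma^{1/2}.$$
For a fixed design, the queried coordinates of $z$ would be centered Gaussian with covariance $I+tM$. The algorithm's selection probabilities cancel from the likelihood ratio, so the same ratio applies under adaptive sampling. Using $\operatorname{tr}M=0$ and $\|M\|\le1$,
$$\log\frac{d\mathbb P_0}{d\mathbb P_{1/2}}=\frac12\log\det\Big(I+\frac M2\Big)+\frac12z^\top\Big[\Big(I+\frac M2\Big)^{-1}-I\Big]z\le-\frac14z^\top Mz+\frac14|Mz|^2.$$

Under $\mathbb P_0$, the posterior coordinates of $\xi$ are independent, with mean $\bar\xi=\Gamma y$. Since $\mathcal E$ has zero diagonal,
$$\mathbb E_0[z^\top Mz]=\mathbb E_0[\bar\xi^\top\mathcal E\bar\xi]=\mathbb E_0[\xi^\top\mathcal E\xi]=0.$$
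Moreover,
$$|Mz|^2=\sum_i\Gamma_{ii}(\mathcal E\bar\xi)_i^2\le k\delta^2\max_i(\mathcal E\bar\xi)_i^2.$$
Each query changes one coordinate of $\bar\xi$ by a conditionally centered Gaussian variable of variance at most $\delta^2$. Thus each $(\mathcal E\bar\xi)_i$ is sub-Gaussian with variance parameter $k\delta^2/m$. The divergence between the two laws of the observations is therefore
$$O\big((k\delta^2)^2m^{-1}\log m\big)=O(c_1^2).$$
For small $c_1$, their total variation distance is at most $1/4$.

Let $\zeta=(\alpha_{1/2}-\alpha_0)/4$. For large $m$, (A.5) gives $\mathbb P_t(|\alpha-\alpha_t|\ge\zeta)\le1/8$. Suppose that $\mathbb P_t(|\hat\alpha-\alpha|\ge\zeta)\le1/8$ for both priors. Choosing the center nearest to $\hat\alpha$ would then give a test whose two error probabilities sum to at most $1/2$, which contradicts the total variation bound. Hence the worst-case root MSE is at least a constant times
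$$\delta^2/a=\min\{\delta,\kappa\delta^2\}\asymp\min\{R,h_*,\kappa h_*^2\}.\qquad∎$$

### A.5. Black–Scholes Portfolios

**Proof of Theorem 4.** Let $U_j$ have at most $q$ orthonormal rows, spanning the volatility vectors of the assets underlying security $j$. Then $\Pi_j=U_j^\top U_j$. By the Markov property at time $2\tau$, we have $V_j(\omega)=v_j(U_j\omega)$, where $v_j$ is the convolution of a function bounded by $\sigma_j$ with the standard Gaussian density. Hence $v_j$ is entire and
$$|v_j(z)|\le\sigma_je^{|\operatorname{Im}z|^2/2}.$$

Fix an integer $m\ge4$ and put $N_0=2qm$. Let $\nu_j$ be the law of $U_j^\top z$, where $z_i=\sqrt m\cos\vartheta_i$ and the angles are independent and uniform. Choose a $C^2$ function $\varsigma$ that equals the identity on $[-1,1]$ and satisfies $|\varsigma|\le1+N_0^{-2}$, $|\varsigma'|\le1$ and $|\varsigma''|\lesssim N_0^2$. The basis consists of the normalized products of Chebyshev polynomials, of degree at most $N_0$ in each of the variables $\varsigma((U_j\omega)_i/\sqrt m)$. It is orthonormal under $\nu_j$.

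On the range of $\varsigma$, these Chebyshev polynomials are bounded by $\cosh\sqrt2<3$. By Markov's polynomial inequality, their first two derivatives are bounded by $3N_0^2$ and $3N_0^4$. Since $d_j\le(N_0+1)^q$, Assumption A2 holds with $d_j\le\beta=C_qm^{q+8}$.

Consider the periodic function $v_j(\sqrt m\cos\vartheta)$. Shift each contour of integration to $|\operatorname{Im}\vartheta_i|=1$ and use $\sinh^2(1)<2$. Its Fourier coefficient with multi-index $l$ is then at most $\sigma_je^{qm-|l|_1}$. On the cube $|U_j\omega|_\infty\le\sqrt m$, the function $\Phi_jr_j^*$ is the truncated series, so
$$|V_j-\Phi_jr_j^*|\le C_q\sigma_je^{-m}.$$
Off the cube, the error is at most $\sigma_j(1+\sqrt\beta)$. Under both $N(0,I)$ and $N(\theta,I)$, the complement of the cube has probability at most $2qe^{-(\sqrt m-1)^2/2}\le2qe^{-m/8}$. Summing over securities gives
$$\mu\le C_qS\,m^{q+8}e^{-m/8}.$$
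Taking $m$ to be a sufficiently large multiple of $\log(kD)$ makes this at most $S/(k\sqrt D)=R/k$. ∎

**Proof of Corollary 2.** For the upper bound, insert Theorem 4 into Theorem 1. Use part (i) if $\kappa R\le1/\varepsilon$, and part (ii) otherwise.

For the lower bound, apply parts (ii) and (iii) of Theorem 3 to the structure constructed for part (iii). Those portfolios satisfy Assumption A3 with $q=1$. To see this, let asset $j$ be driven by $u_j\cdot B$. Its cash flow is $\sigma_j\operatorname{sign}(u_j\cdot B_{5\tau})$ times a coin, and the coin can be obtained by thresholding $u_j\cdot(B_{6\tau}-B_{5\tau})$. ∎
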